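\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\hyptag}[1]{\tag{\ensuremath{\mathbf{#1}}}}

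\title{Asymptotic equivalence of non-null chains of infinite order and Gaussian white noise above smoothness $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that observing a stationary chain of infinite order on a finite alphabet $A$ is globally asymptotically equivalent, in the sense of Le Cam, to observing a signal in Gaussian noise. The transition probabilities are assumed bounded away from zero, with continuity rates $O(|A|^{-\beta k})$ for some $\beta>1/2$. More generally, exponential continuity together with a summability condition can replace this rate. The Gaussian model is explicit and indexed by the nodes of the context tree. Its noise is white outside an arbitrarily slowly growing number of levels, and these levels can be whitened too. Equivalence with the explicit model fails for $\beta\le 1/2$.

In the Gaussian coordinates, context trees are coordinate subspaces, the bias of a tree is exactly half a squared distance, and the Kullback loss between such chains is asymptotically quadratic. Context tree selection thus becomes a Gaussian model selection problem. As an application, for $\beta>1/2$, no selection rule attains the best tradeoff between bias and dimension with leading constant one, uniformly over the class.
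\end{abstract}

\noindent{\small\textbf{Keywords and phrases:} Context Trees, Chains of Infinite Order, Le Cam Distance, Gaussian Model Selection, Quantile Coupling, Permanents.}

\section{Introduction}

Context trees go back to Rissanen \cite{Ri83}, who used them to compress sources whose memory is long after some pasts and short after others. Their statistical theory was first concerned with recovering the tree of the source \cite{BW99,CT06,GL11}. When the memory is infinite, every finite tree is an approximation, and one asks instead how well the transition kernel can be estimated.

Garivier and Lerasle \cite{GaLe11} studied this question from the oracle point of view. They set out to carry over to context trees the theory that Birg\'e and Massart \cite{BM01,BM07} had built for a signal observed in Gaussian white noise. They obtained oracle inequalities in Kullback loss for penalties of BIC size, and a part of the slope heuristic (see \cite{Ar19} for a survey). They left open whether the leading constant can tend to one. Other oracle inequalities for these chains are proved in \cite{BO17,Ol15}, and Gaussian concentration bounds in \cite{CGT}. In this line of work each Gaussian statement has to be proved anew, often at the price of a constant or of a logarithmic factor.

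We show here that, for regular enough sources, the two models are asymptotically the same statistical experiment in the sense of Le Cam \cite{LC86}. For every bounded loss, each procedure in one model then has a counterpart in the other with the same risk up to $o(1)$, uniformly in the source.

Equivalences of this kind were discovered by Brown and Low \cite{BL96} for regression and by Nussbaum \cite{Nu96} for density estimation. They hold above H\"older smoothness $1/2$ and fail at $1/2$ \cite{BZ98}; see \cite{BCLZ04,RS18} for refinements. For dependent data, equivalence is known for ergodic diffusions \cite{DR06} and for stationary Gaussian sequences \cite{GNZ10}, where the noise is Gaussian from the start. The closest non-Gaussian result that we know is due to Grama and Neumann \cite{GN06}. It concerns autoregression of order one, it is local, and it requires smoothness larger than $5/2$. We know of no such result for chains of infinite order on a finite alphabet. In this model the past is a Markov chain without transition density, and the stationary laws of two different kernels are mutually singular.

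We attach to each word $u$ a vector $\theta_u$ that measures the dependence between the letters preceding and following $u$. We prove that $n$ symbols of the source are asymptotically equivalent to the observation of the vectors $\sqrt n\,\theta_u$ in Gaussian noise. The kernel has to be bounded away from zero, exponentially continuous, and to satisfy a summability condition. This covers the continuity rates $|A|^{-\beta k}$ for all $\beta>1/2$, and the value $1/2$ is sharp for this Gaussian model. The result is global: the source is not confined to a shrinking neighborhood of a known one.

The proof follows the multiresolution quantile scheme of Koml\'os, Major and Tusn\'ady \cite{KMT75}, which Brown, Carter, Low and Zhang \cite{BCLZ04} used for Poisson processes. That scheme rests on conditional independence between the cells of one level, which word counts do not have: Whittle's formula \cite{Wh55} for their law contains a determinant. Three steps overcome this difficulty. First, we replace the sample by a random collection of necklaces, for which the counts of one level given the previous one form independent hypergeometric tables. Such collections are classical in combinatorics \cite{GR93}, and their lengths form a weighted permutation as in \cite{BUV11}. Second, we show that the deep levels have little influence on the law of the previous ones, using the van der Waerden inequality for permanents \cite{Eg81,Fa81}. Third, we center each table at a signed root of its mutual information. This removes the fourth-order term that appears in \cite{BCLZ04}.

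Section \ref{sec.not} fixes the notation. Section \ref{sec.gen} introduces the coordinates and states the equivalence. Section \ref{sec.hol} deals with H\"older balls and with the oracle problem. All proofs are given in the appendix.

\section{Notation}\label{sec.not}

Let $A=\{1,\dots,m\}$ with $m\ge2$, and let $d=(m-1)^2$. The set of finite words, including the empty one, is $A^*$. The length of $w$ is $|w|$, and time runs from left to right. A transition kernel $P$ gives a probability $P(\cdot|\omega)$ on $A$ for each past $\omega\in A^{-\N}$. Its continuity rates are
\[
\epsilon_k(P)=\sup\{|P(b|\omega u)-P(b|\omega' u)| : \omega,\omega'\in A^{-\N},\ u\in A^k,\ b\in A\},\qquad k\ge0 .
\]
Each kernel considered below is compatible with a unique stationary law $\mu$ (Lemma \ref{lem.mix}). We write $\mu(w)$ for the probability of a word and $P(b|u)=\mu(ub)/\mu(u)$. The Markov approximation of order $k$ is $P_k(b|\omega u)=P(b|u)$, $u\in A^k$. Its stationary law agrees with $\mu$ on words of length at most $k+1$. The Kullback loss is
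\[
K_\mu(P,Q)=\int d\mu(\omega)\sum_{b\in A}P(b|\omega)\ln\frac{P(b|\omega)}{Q(b|\omega)} .
\]

\begin{definition}
A finite context tree is a finite set $\tau\subset A^*$ containing exactly one suffix $\omega_\tau$ of each past $\omega$. Its internal nodes are the proper suffixes of its elements, and they form the set $\tau^\circ$. We put $\overline P_\tau(b|\omega)=P(b|\omega_\tau)$ and call $K_\mu(P,\overline P_\tau)$ the bias of $\tau$.
\end{definition}

We denote by $\TV$ the total variation distance, by $\KL$ the Kullback divergence, and by $h^2=\int(\sqrt f-\sqrt g)^2$ the squared Hellinger distance. Recall that $\TV\le h$, that $h^2\le\KL$, and that $h^2$ is subadditive on products. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Euclidean norm is $\|\cdot\|$. For an array $t$, $|t|$ is the largest absolute value of its entries.

\begin{definition}
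Let $\Ecal=(E_P)_{P\in\Pcal}$ and $\Gcal=(G_P)_{P\in\Pcal}$ be two families of probability measures. The deficiency of $\Ecal$ with respect to $\Gcal$ is $\inf_S\sup_{P\in\Pcal}\TV(SE_P,G_P)$, where $S$ ranges over the Markov kernels that do not depend on $P$. The Le Cam distance $\Delta(\Ecal,\Gcal)$ is the larger of the two deficiencies.
\end{definition}

The experiment $\Ecal_n$ consists in observing $X_1^n$ under the stationary law of an unknown $P\in\Pcal$.

\section{Gaussian approach}\label{sec.gen}

\subsection{Assumptions}

Fix $p>0$, $L>0$, $\gamma\in(0,1)$ and a sequence $(s_k)$ with $\sum_k s_k<\infty$. We use a non-nullness condition, an exponential continuity condition and a summability condition:
\begin{gather}
P(b|\omega)\ge p\quad\text{for all }\omega,b,\hyptag{GC}\label{GC}\\
\epsilon_k(P)\le L\gamma^k\quad\text{for all }k,\hyptag{EC}\label{EC}\\
\sum_{u\in A^k}\max_{a,b\in A}|P(b|au)-P(b|u)|^2\le s_k^2\quad\text{for all }k.\hyptag{SC}\label{SC}
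\end{gather}

\begin{remark}
Conditions like the first two are used in \cite{GaLe11} to control the bias and to obtain mixing. Condition \eqref{SC} holds as soon as $m^{k/2}\epsilon_k(P)\le s_k$. It also follows from \eqref{EC} when the (possibly infinite) tree of the source has $O(\alpha^k)$ internal nodes of length $k$, with $\alpha\gamma^2<1$. In particular, it adds nothing to \eqref{EC} for renewal sources.
\end{remark}

\subsection{The coordinates of a source}

A \emph{table} is a nonnegative array. If $t$ has row sums $r_a$, column sums $c_b$ and total $N$, let
\[
I(t)=\sum_{a,b}t(a,b)\ln\frac{N\,t(a,b)}{r_ac_b} .
\]
Following Lancaster \cite{La49}, we split an $m\times m$ table into the $d$ tables
\[
t^{ij}=\begin{pmatrix}t(i,j)&\sum_{b>j}t(i,b)\\ \sum_{a>i}t(a,j)&\sum_{a>i,\,b>j}t(a,b)\end{pmatrix},\qquad 1\le i,j<m ,
\]
and we define
\[
R(t)=\Big(\operatorname{sign}(\det t^{ij})\sqrt{2I(t^{ij})}\Big)_{1\le i,j<m}\in\R^d .
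\]
The chain rule for mutual information gives $\|R(t)\|^2=2I(t)$. Moreover $R(xt)=\sqrt x\,R(t)$ for $x>0$.

\begin{definition}
The coordinates of $P$ are $\theta_\circ(P)=(\mu(1),\dots,\mu(m-1))$ and
\[
\theta_u(P)=R\big((\mu(aub))_{a,b\in A}\big),\qquad u\in A^* .
\]
We write $\theta$ for the whole family and $\theta_{<k}=(\theta_\circ,(\theta_u)_{|u|<k})$.
\end{definition}

Let $\Theta_k$ be the set of positive probabilities $\pi$ on $A^{k+1}$ that are \emph{balanced}, that is, $\sum_a\pi(au)=\sum_b\pi(ub)$ for all $u\in A^k$. This convex set of dimension $(m-1)m^k$ parametrizes the positive Markov chains of order $k$. We have $\theta_{<k}(P)=\Lambda_k(\pi_k)$ for some map $\Lambda_k$, where $\pi_k$ is the restriction of $\mu$ to $A^{k+1}$.

\begin{proposition}\label{prop.bias}
The map $\Lambda_k$ is a diffeomorphism from $\Theta_k$ onto an open subset of $\R^{(m-1)m^k}$. If $P$ satisfies \eqref{GC} and \eqref{EC}, then for every finite context tree $\tau$,
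\[
K_\mu(P,\overline P_\tau)=\frac12\sum_{u\notin\tau^\circ}\|\theta_u(P)\|^2 .
\]
\end{proposition}

The Fisher information of the Markov model of order $k$ is the quadratic form
\[
\Jcal_\pi(v)=\sum_{u\in A^k,\,b\in A}\frac{\big(v(ub)-v(u)\pi(ub)/\pi(u)\big)^2}{\pi(ub)},\qquad v(u)=\sum_bv(ub),\quad \pi(u)=\sum_b\pi(ub),
\]
on the balanced vectors $v$ with sum zero. It is positive definite, because an irreducible chain has no nonzero invariant signed measure of total mass zero. Let $J_k(P)$ be its matrix at $\pi_k$ in the coordinates $\theta_{<k}$.

\begin{proposition}\label{prop.loss}
There exist $C$, $k_0$ and $\kappa<1$, depending only on $(m,p,L,\gamma)$, such that for all $P,Q$ satisfying \eqref{GC} and \eqref{EC} and all $k\ge k_0$,
\[
\Big|K_\mu(P,Q)-K_\mu(P_k,Q_k)-\frac12\sum_{|u|\ge k}\|\theta_u(P)-\theta_u(Q)\|^2\Big|\le C\kappa^kK_\mu(P,Q) .
\]
\end{proposition}

\begin{remark}
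For fixed $k$, Taylor's formula shows that $K_\mu(P_k,Q_k)\sim\frac12x^\top J_k(P)x$ as $x=\theta_{<k}(P)-\theta_{<k}(Q)$ tends to $0$. Hence, up to a relative error $O(\kappa^k)$, a small Kullback loss is half the natural quadratic loss of the Gaussian model below.
\end{remark}

\subsection{Asymptotic equivalence}

Let $\Xi_k(P)$ be the law of a family $\xi$ of independent blocks, with $\xi_{<k}\sim\Ncal(0,J_k(P)^{-1})$ and $\xi_u\sim\Ncal(0,I_d)$ for $|u|\ge k$. The experiment $\Gcal_{n,k}$ consists in observing
\[
Y=\sqrt n\,\theta(P)+\xi,\qquad \xi\sim\Xi_k(P) .
\]
We can now state our main result.

\begin{theorem}\label{thm.main}
Let $\Pcal$ be a set of kernels satisfying \eqref{GC}, \eqref{EC} and \eqref{SC}. There exist $C$, $k_0$ and $\kappa<1$, depending only on $(m,p,L,\gamma)$, such that for all $k\ge k_0$, with $\eta_k=C\sum_{j\ge k}(\kappa^j+s_j)$,
\begin{equation}\label{eq.main}
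\limsup_{n\to\infty}\Delta(\Ecal_n,\Gcal_{n,k})\le\eta_k
\qquad\text{and}\qquad
\sup_{k'\ge k}\ \sup_{P\in\Pcal}\TV\big(\Xi_k(P),\Xi_{k'}(P)\big)\le\eta_k .
\end{equation}
Consequently, $\Delta(\Ecal_n,\Gcal_{n,k_n})\to0$ for every sequence $k_n\to\infty$.
\end{theorem}

\begin{remark}
The sequence $k_n$ may grow as slowly as one wishes, so that only a few levels carry correlated noise. The next theorem removes this correlation, at the price of a less explicit signal on these levels.
\end{remark}

\begin{theorem}\label{thm.white}
Under the assumptions of Theorem \ref{thm.main}, there exist a sequence $k_n\to\infty$ and maps $\Psi_k$ with the following properties. Each $\Psi_k$ is an isometric embedding into a Euclidean space of a neighborhood of $\{\pi\in\Theta_k:\pi\ge p^{k+1}\}$, endowed with the Fisher metric. The Le Cam distance between $\Ecal_n$ and the observation of
\[
\sqrt n\,\big(\Psi_{k_n}(\pi_{k_n}),\ (\theta_u(P))_{|u|\ge k_n}\big)+\xi ,
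\]
where $\xi$ has independent standard normal coordinates, tends to zero.
\end{theorem}

\section{Application in the H\"older case}\label{sec.hol}

Let $\Hcal(\beta,L,p)$ be the set of kernels satisfying \eqref{GC} and $\epsilon_k(P)\le Lm^{-\beta k}$ for all $k$. This is a H\"older ball for the metric in which two pasts whose longest common suffix has length $k$ are at distance $m^{-k}$.

\begin{theorem}\label{thm.holder}
Let $\beta>0$, $L>0$, $0<p<1/m$ and $\Pcal=\Hcal(\beta,L,p)$. Let $k_n\to\infty$ with $k_n\le\log_mn$. If $\beta>1/2$, then $\Delta(\Ecal_n,\Gcal_{n,k_n})\to0$. If $\beta\le1/2$, then $\liminf_n\Delta(\Ecal_n,\Gcal_{n,k_n})>0$.
\end{theorem}

We return to the oracle problem. A tree $\tau$ has $|\tau|=1+(m-1)|\tau^\circ|$ leaves. We measure its quality by the sum of its bias and of the usual dimensional variance term,
\[
\Rcal_n(P,\tau)=K_\mu(P,\overline P_\tau)+\frac{(m-1)|\tau|}{2n} .
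\]
By Proposition \ref{prop.bias},
\begin{equation}\label{eq.risk}
2n\,\Rcal_n(P,\tau)=n\sum_{u\notin\tau^\circ}\|\theta_u\|^2+d\,|\tau^\circ|+m-1 ,
\end{equation}
which is the quadratic risk of a projection estimator in white noise. Under the assumptions of Theorem \ref{thm.main}, an oracle inequality for $\Rcal_n$ can therefore be achieved from $X_1^n$, with probability tending to one uniformly on $\Pcal$, if and only if it can be achieved in the Gaussian model. The constant and the remainder term are the same in both models. Here is one consequence.

\begin{corollary}\label{cor.oracle}
Let $\beta>1/2$, $L>0$ and $0<p<1/m$. There exists $c>0$ such that every sequence of selection rules $\widehat\tau=\widehat\tau(X_1^n)$, possibly randomized, satisfies
\[
\sup_{P\in\Hcal(\beta,L,p)}\Prob\Big\{\Rcal_n(P,\widehat\tau)\ge(1+c)\inf_\tau\Rcal_n(P,\tau)+c\,n^{-2\beta/(2\beta+1)}\Big\}\longrightarrow1 .
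\]
\end{corollary}

\begin{remark}
The corollary applies to every data-driven penalty, and in particular to the slope algorithm. It concerns the risk $\Rcal_n$. The oracle inequalities of \cite{GaLe11} are written for the random loss of the plug-in estimator, about which we make no claim.
\end{remark}

\section{Conclusion}

Under \eqref{GC}, \eqref{EC} and \eqref{SC}, inference on a chain of infinite order reduces asymptotically to inference on a Gaussian sequence indexed by a tree. The reduction respects the models, the bias and the loss of the oracle approach. Upper and lower bounds for bounded losses can thus be proved once, in the Gaussian model.

Several questions remain. Our proof gives no rate for the Le Cam distance. For continuity rates $m^{-k/2}s_k$, we prove equivalence when $(s_k)$ is summable and non-equivalence when it is constant, and the intermediate range is open. Finally, we do not know how far the non-nullness condition can be relaxed.

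\appendix

\section{Proofs in the general case}

The constants $C,c>0$ and $\kappa\in(0,1)$ depend only on $(m,p,L,\gamma)$ and may change from line to line. The terms $o(1)$ are uniform in $P$. For a word $u$, let
\[
t_u=(\mu(aub))_{a,b},\qquad \rho_u(a,b)=\frac{P(b|au)}{P(b|u)}-1,\qquad\lambda_u=\ln(1+\rho_u) .
\]
Then $|\rho_u|\le C\gamma^{|u|}$, and $\|\theta_u\|^2\le2\mu(u)|\rho_u|^2$ because $\KL\le\chi^2$. Under \eqref{SC}, $\sum_{|u|=k}|\rho_u|^2\le Cs_k^2$. We take $k_0$ so large that $|\rho_u|\le\rho_0$ for $|u|\ge k_0$, where $\rho_0$ is the constant of Section \ref{sec.tables}. For these words, the positive multiples of $t_u$ are reference tables in the sense of that section.

\subsection{Proof of Proposition \ref{prop.bias}}\label{sec.coord}

Consider positive $2\times2$ tables with given margins, as functions of their upper left entry $x$. The second derivative $I''(x)$ is the sum of the inverses of the four entries. Moreover $I$ and $I'$ vanish at the point $x_0$ where the determinant changes sign. Hence
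\[
R(x)=(x-x_0)\Big(2\int_0^1(1-s)I''(x_0+s(x-x_0))\,ds\Big)^{1/2}
\]
is smooth in $x$ and in the margins. Its derivative is positive, since it equals $I'/R$ for $x\neq x_0$ and $\sqrt{I''(x_0)}$ at $x_0$.

For an $m\times m$ table, the margins of $t^{ij}$ are linear functions of the margins of $t$ and of the entries preceding $(i,j)$ in lexicographic order. Thus $t\mapsto(\text{margins},R(t))$ is triangular, and it is a diffeomorphism from the positive tables onto an open set. An element of $\Theta_{k+1}$ amounts to an element $\pi\in\Theta_k$ together with positive tables $t_u$, $u\in A^k$, with margins $(\pi(au))_a$ and $(\pi(ub))_b$. The first claim follows by induction.

Replacing a leaf $u$ of $\tau$ by the words $au$, $a\in A$, decreases the bias by $\ps{\lambda_u}{t_u}=I(t_u)=\|\theta_u\|^2/2$. The bias of the tree $A^k$ tends to $0$ by \eqref{GC} and \eqref{EC}. This proves the second claim.\qed

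\subsection{Proof of Proposition \ref{prop.loss}}

Let $\nu$ be the stationary law of $Q$, let $\lambda'_u$ be the array $\lambda_u$ of $Q$, and put $K=K_\mu(P,Q)$. We first show that
\begin{equation}\label{eq.marg}
\sum_{w\in A^j}\big(\sqrt{\mu(w)}-\sqrt{\nu(w)}\big)^2\le CjK,\qquad j\ge1 .
\end{equation}
Let $\mu'(w)=\int Q(w|\omega)d\mu(\omega)$, where $Q(w|\omega)$ is the probability of emitting $w$ after $\omega$. By convexity and the chain rule, $\KL(\mu,\mu')\le jK$ on $A^j$. Next, fix $w$ and put $f_i(\omega)=\sum_{v\in A^i}Q(vw|\omega)/\nu(w)-1$. Lemma \ref{lem.mix} gives $|f_i|\le C\kappa^i$. By stationarity and Pinsker's inequality,
\[
\Big|\int(f_i-f_{i+1})d\mu\Big|=\Big|\int\sum_b\big(P(b|\omega)-Q(b|\omega)\big)f_i(\omega b)\,d\mu(\omega)\Big|\le C\kappa^i\sqrt K .
\]
Summing over $i$ gives $|\mu'(w)/\nu(w)-1|\le C\sqrt K$, and \eqref{eq.marg} follows from the triangle inequality for $h$.

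Now $K_\mu(P_j,Q_j)\to K$, and
\[
K_\mu(P_{j+1},Q_{j+1})-K_\mu(P_j,Q_j)=\sum_{|u|=j}\big(I(t_u)-\ps{\lambda'_u}{t_u}\big) .
\]
For $|u|\ge k_0$, apply Lemma \ref{lem.real} with the reference table $(\nu(aub))_{a,b}$, the margins of $t_u$, and $y=\theta_u(P)$, so that $t(y)=t_u$. Let $D_u$ be the corresponding quantity $D$, and $x_u=\theta_u(P)-\theta_u(Q)$. The lemma gives $|V|\le C\gamma^{|u|}D_u$ and $\|y^*-\theta_u(Q)\|\le C\gamma^{|u|}\sqrt{D_u}$. With \eqref{eq.taylor}, this yields
\[
\Big|I(t_u)-\ps{\lambda'_u}{t_u}-\tfrac12\|x_u\|^2\Big|\le C\gamma^{|u|}\big(\|x_u\|^2+D_u\big) .
\]
By \eqref{eq.marg}, $\sum_{|u|=j}D_u\le C(j+1)K$. The sum $S=\sum_{|u|\ge k}\|x_u\|^2$ is finite, and we obtain
\[
|K-K_\mu(P_k,Q_k)-S/2|\le C\kappa^k(S+K).
\]
Since $K_\mu(P_k,Q_k)\ge0$, this implies $S\le CK$ if $k_0$ is large enough, and the result follows.\qed

\subsection{Proof of Theorem \ref{thm.main}}

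For a kernel $Q$, the \emph{necklace law} $B_n(Q)$ is the probability on pairs $(\sigma,x)$, with $\sigma$ a permutation of $\{1,\dots,n\}$ and $x\in A^n$, given by
\begin{equation}\label{eq.neck}
B_n(Q)(\sigma,x)=\frac1{n!\,Z_n(Q)}\prod_{i=1}^nQ\big(x_i\,\big|\cdots x_{\sigma^2(i)}x_{\sigma(i)}\big) .
\end{equation}
Thus $\sigma(i)$ is the predecessor of $i$. For $x\in A^\ell$, let $Q^\circ(x)=Q(x|\cdots xxx)$ and $\zeta_\ell=\sum_{x\in A^\ell}Q^\circ(x)$. Given $\sigma$, the cycles carry independent circular words, with law $Q^\circ/\zeta_\ell$ on a cycle of length $\ell$. The constant $Z_n$ is the mean, over a uniform permutation, of the product of the $\zeta_\ell$ over its cycles.

Let $N(w)$ be the number of $i$ such that $x_{\sigma^{|w|-1}(i)}\cdots x_{\sigma(i)}x_i=w$, and let $\Nb_j=(N(w))_{|w|=j+1}$. There is no boundary effect: $\sum_aN(aw)=\sum_bN(wb)=N(w)$. Hence, for $|u|=j$, the margins of the table $T_u=(N(aub))_{a,b}$ are entries of $\Nb_j$. Throughout the proof, $M=\lceil(\ln n)^2\rceil$.

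\paragraph{Step 1: from the sample to necklaces.}
We show that
\begin{equation}\label{eq.step1}
\Delta\big(\Ecal_n,(B_n(P_M))_{P\in\Pcal}\big)\to0 .
\end{equation}
Let $Q=P_M$, with stationary law $\nu$. The laws of $X_1^n$ under $\mu$ and $\nu$ are within $nm\,\epsilon_M(P)=o(1)$ in total variation. By Lemma \ref{lem.mix}(b), at a further cost $O(\kappa^M)$, we may assume that the sample is generated by $Q$ from a fixed past, after $M$ hidden letters.

In the necklace model, reveal the cycle of the smallest unused index repeatedly, until at most $M^2$ indices remain. Let $\ell_1,\dots,\ell_r$ be the lengths revealed and $n'$ the number of remaining indices. Call this sequence \emph{good} if $r\le M$, $n'\ge M$ and all $\ell_i\ge2M$. For a uniform permutation, each length is uniform among the possible ones, $\E r\le1+\ln n$, and $n'$ is uniform on $\{0,\dots,M^2\}$. The sequence is therefore good with probability $1-O(\ln n/M)$.

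Under $B_n(Q)$, the probability of a sequence is multiplied by $\zeta_{\ell_1}\cdots\zeta_{\ell_r}Z_{n'}/Z_n$. By Lemma \ref{lem.neck}, this factor is $1+o(1)$ uniformly over good sequences. We may thus draw a good sequence from a law that does not depend on $P$, and it suffices to prove equivalence for a fixed good sequence, uniformly. Given the sequence, and apart from labels that carry no information, one observes independent words with laws $Q^\circ/\zeta_{\ell_i}$ and an independent remainder with law $B_{n'}(Q)$.

Cut $X_1^n$ into consecutive blocks of lengths $\ell_1,\dots,\ell_r,n'$. In both models, let $U$ consist of the first $r$ words, each deprived of its first $M$ letters. Let $U'$ be everything else, including the hidden letters. By Lemmas \ref{lem.mix}(b) and \ref{lem.neck}(a), in both models the law of $U$ has density $(1+O(\kappa^M))^r=1+o(1)$ with respect to that of $r$ independent words drawn from $\nu$. It remains to show that, in each model, $U'$ can be simulated from $U$.

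The longest word of $U$ has length at least $n/(2M)$. Let $j$ be the largest integer with $p^{j+1}\ge n^{-1/8}$. There are at most $n^{1/8}$ words of length $j+1$, each of probability at least $n^{-1/8}$. By Lemma \ref{lem.mix}(c) and Chebyshev's inequality, all their empirical frequencies in the longest word have relative error at most $n^{-1/8}$, with probability $1-o(1)$. Let $\widehat Q$ be the empirical kernel of order $j$, replaced by the uniform kernel if some frequency vanishes. With probability $1-o(1)$,
\[
\sup_{\omega,b}\big|\ln\widehat Q(b|\omega)-\ln Q(b|\omega)\big|\le C(n^{-1/8}+\gamma^j)\le Cn^{-c} .
\]
Since $Q$ has order $M$, the conditional law of $U'$ given $U$ is, in each model, proportional to a product of at most $4M^2$ transition probabilities. Replacing $Q$ by $\widehat Q$ multiplies this conditional law by $\exp(O(M^2n^{-c}))=1+o(1)$. As $\widehat Q$ is a function of $U$, this gives the required simulation and proves \eqref{eq.step1}.

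\paragraph{Step 2: the law of the counts.}
Let $\Nb_j$ be a balanced vector of nonnegative integers with sum $n$. The number of pairs $(\sigma,x)$ with these counts is
\begin{equation}\label{eq.count}
\frac{n!}{\prod_{|w|=j+1}N(w)!}\ \prod_{|u|=j}N(u)!\ .
\end{equation}
Indeed, one first assigns to each index the word of length $j+1$ that ends there. One then chooses, for each $u$, a bijection from the indices whose word begins with $u$ to those whose word ends with $u$. Dividing \eqref{eq.count} at level $j+1$ by its value at level $j$ gives
\[
\prod_{|u|=j}H(T_u),\qquad H(T_u)=\frac{\prod_aN(au)!\,\prod_bN(ub)!}{N(u)!\,\prod_{a,b}N(aub)!} ,
\]
and $H$ is the hypergeometric law on the tables with the given margins. The density of $B_n(P_j)$ depends only on $\Nb_j$. Under this law, given $\Nb_j$, the tables $T_u$, $|u|=j$, are therefore independent and hypergeometric. Moreover
\[
\frac{dB_n(P_{j+1})}{dB_n(P_j)}=\frac{Z_n(P_j)}{Z_n(P_{j+1})}\exp\sum_{|u|=j}\ps{\lambda_u}{T_u} .
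\]
Let $\psi_u=\ln\sum_TH(T)e^{\ps{\lambda_u}T}$, which is a function of $\Nb_j$. Under $B_n(P_{j+1})$, given $\Nb_j$, the tables are independent with laws $H(T)e^{\ps{\lambda_u}T-\psi_u}$. If $\mathcal L_j$ and $\mathcal L'_j$ are the laws of $\Nb_j$ under $B_n(P_j)$ and $B_n(P_{j+1})$, and $\E_j$ is the expectation under $B_n(P_j)$, then
\[
\KL(\mathcal L_j,\mathcal L'_j)=\ln\frac{Z_n(P_{j+1})}{Z_n(P_j)}-\sum_{|u|=j}\E_j\psi_u .
\]
Let $j\ge k_0$. We apply Lemma \ref{lem.int} with the reference table $nt_u$ and the margins of $T_u$. The corresponding quantity $D$ is
\[
D_u=\sum_a\big(\sqrt{N(au)}-\sqrt{n\mu(au)}\big)^2+\sum_b\big(\sqrt{N(ub)}-\sqrt{n\mu(ub)}\big)^2 ,
\]
and $\E_jD_u\le C$ by Lemma \ref{lem.neck}(c). Lemma \ref{lem.int}(a) gives $\psi_u\ge\E_j[\ps{\rho_u}{T_u}\,|\,\Nb_j]-C|\rho_u|^2D_u$. Together with Lemma \ref{lem.neck}(d), this shows that $\KL(\mathcal L_j,\mathcal L'_j)\le C(\kappa^j+s_j^2)$. Hence
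\begin{equation}\label{eq.feedback}
\TV(\mathcal L_j,\mathcal L'_j)\le C(\kappa^j+s_j) .
\end{equation}

\paragraph{Step 3: the levels $|u|\ge k$.}
Fix $k\ge k_0$, and take $n$ such that $M>k$. For given integer margins, Section \ref{sec.tables} defines a map $y\mapsto T(y)$ that sends $\Ncal(0,I_d)$ to $H$. To \emph{randomize} $T_u$ means to draw $Y_u$ from $\Ncal(0,I_d)$ conditioned on $T(Y_u)=T_u$. This is done independently for different words, and it does not depend on $P$.

For $k\le j\le M$, define a law $\Pi_j$ for $(\Nb_k,(Y_u)_{|u|\ge k})$ as follows. The counts are drawn from $B_n(P_j)$, the tables with $k\le|u|<j$ are randomized, and the $Y_u$ with $|u|\ge j$ are drawn independently from $\Ncal(\sqrt n\theta_u,I_d)$.

We pass from $\Pi_{j+1}$ to $\Pi_j$ in two moves. The first replaces the law $\mathcal L'_j$ of $\Nb_j$ by $\mathcal L_j$, and its cost is bounded by \eqref{eq.feedback}. Given $\Nb_j$, the vectors $Y_u$ with $|u|=j$ are independent of each other and of the other coordinates, with the laws $\Gamma$ of Lemma \ref{lem.int}. The second move replaces these laws by $\Ncal(\sqrt n\theta_u,I_d)$. By Lemma \ref{lem.int}(b), it costs at most
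\[
\Big(C\sum_{|u|=j}|\rho_u|^2\,\E_j(1+D_u)\Big)^{1/2}\le Cs_j .
\]
Therefore, uniformly in $n$ and $P$,
\begin{equation}\label{eq.hybrid}
\TV(\Pi_j,\Pi_{j+1})\le C(\kappa^j+s_j),\qquad \TV(\Pi_k,\Pi_M)\le\eta_k .
\end{equation}

The experiment $(\Pi_M)_{P\in\Pcal}$ is asymptotically equivalent to $(B_n(P_M))_{P\in\Pcal}$. In one direction, the sufficient statistic $\Nb_M$ is recovered from $(\Nb_k,Y)$ by applying the maps $T(\cdot)$ level after level. In the other, the coordinates with $|u|\ge M$ can be simulated by pure noise, because $n\sum_{|u|\ge M}\|\theta_u\|^2\le Cn\gamma^{2M}\to0$. With \eqref{eq.step1}, we get
\begin{equation}\label{eq.step3}
\limsup_n\Delta\big(\Ecal_n,(\Pi_k)_{P\in\Pcal}\big)\le\eta_k .
\end{equation}

\paragraph{Step 4: the first levels.}
Under $\Pi_k$, the vector $\Nb_k$ is independent of the Gaussian coordinates. By \eqref{eq.count}, its law is
\[
\frac1{Z_n(P_k)}\prod_{|u|=k}N(u)!\prod_b\frac{P(b|u)^{N(ub)}}{N(ub)!} .
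\]
It lives on a translate of the lattice of balanced integer vectors with sum zero, which spans the tangent space of $\Theta_k$. The point $\pi_k$ stays in the compact set $\Kcal=\{\pi\in\Theta_k:\pi\ge p^{k+1}\}$. By Stirling's formula, a lattice point $n\pi_k+\sqrt n\,v$ has probability $\exp(c_n(P)-\Jcal_{\pi_k}(v)/2+o(1))$, uniformly for bounded $v$, where $c_n(P)$ does not depend on $v$. By Lemma \ref{lem.neck}(c), the vectors $(\Nb_k-n\pi_k)/\sqrt n$ are uniformly tight.

Add to $\Nb_k$ an independent point, uniform on a bounded fundamental domain of the lattice, and divide by $n$. The result $\widehat\pi$ carries the same information as $\Nb_k$. By the two facts above, $\sqrt n(\widehat\pi-\pi_k)$ is within $o(1)$ in total variation of the centered Gaussian law with precision $\Jcal_{\pi_k}$. Lemma \ref{lem.delta}, applied to $\Lambda_k$, shows that observing $\widehat\pi$ is asymptotically equivalent to observing $\Ncal(\sqrt n\,\theta_{<k},J_k^{-1})$. With \eqref{eq.step3}, this proves the first bound in \eqref{eq.main}.

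\paragraph{Step 5: comparison of the noises.}
Fix $P$ and $k\ge k_0$, and let $n\to\infty$. Consider
\[
S_n=\Big(\sqrt n\big(\Lambda_k(\Nb_k/n)-\theta_{<k}\big),\ (Y_u-\sqrt n\theta_u)_{|u|=k}\Big),
\]
defined arbitrarily if some count vanishes. Under $\Pi_k$, it converges in law to $\Ncal(0,J_k^{-1}\oplus I)$. Under $\Pi_{k+1}$, the margins of each $T_u$ with $|u|=k$ are regular and of order $n$ with probability tending to one. Lemma \ref{lem.int}(c) then gives $Y_u-R(T_u)\to0$ in probability. Thus $S_n$ has the same limit as $\sqrt n(\Lambda_{k+1}(\Nb_{k+1}/n)-\theta_{<k+1})$, which is $\Ncal(0,J_{k+1}^{-1})$ by Step 4.

Total variation is lower semicontinuous under weak convergence. Hence \eqref{eq.hybrid} gives $\TV(\Xi_k,\Xi_{k+1})\le C(\kappa^k+s_k)$, and the second bound in \eqref{eq.main} follows by summation. Finally, if $k_n\to\infty$, then $\limsup_n\Delta(\Ecal_n,\Gcal_{n,k_n})\le2\eta_k$ for every $k\ge k_0$, and $\eta_k\to0$.\qed

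\subsection{Proof of Theorem \ref{thm.white}}

Fix $k\ge k_0$. Let $O$ be a convex open neighborhood of $\Kcal$ with compact closure in $\Theta_k$. By a partition of unity, the Fisher metric on $O$ extends to a smooth metric on a torus containing $O$. Nash's theorem \cite{Na56} states that every compact smooth Riemannian manifold has a smooth isometric embedding into a Euclidean space. Let $\Psi_k$ be the restriction of such an embedding to $O$.

Since $O$ is contractible, the normal bundle of $\Psi_k$ has a smooth orthonormal frame $F(\pi)$. The map $f(\pi,z)=\Psi_k(\pi)+F(\pi)z$ is a diffeomorphism near $\Kcal\times\{0\}$. Apply Lemma \ref{lem.delta} to $f$ and $(\widehat\pi,\xi'/\sqrt n)$, where $\xi'$ is an independent standard Gaussian vector. The limit covariance is
\[
D\Psi_k\,(D\Psi_k^\top D\Psi_k)^{-1}D\Psi_k^\top+FF^\top=I .
\]
So observing $\widehat\pi$ is asymptotically equivalent to observing $\Ncal(\sqrt n\,\Psi_k(\pi_k),I)$. By \eqref{eq.step3}, the distance in the statement, with $k$ in place of $k_n$, has upper limit at most $\eta_k$. It suffices to let $k_n\to\infty$ slowly enough.\qed

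\section{Proofs in the H\"older case}

Both proofs use the following kernels. Let $\chi(1)=1$, $\chi(2)=-1$, and $\chi=0$ elsewhere. For $k\ge1$, $0<\delta\le Lm^{-\beta k}$ and $z\in\{-1,0,1\}^{A^k}$, put
\[
P^z(b|\omega au)=\frac{1+\delta z_u\chi(a)\chi(b)}m,\qquad u\in A^k .
\]
We have $\epsilon_j(P^z)\le\delta$ for $j\le k$ and $\epsilon_j(P^z)=0$ for $j>k$. Hence $P^z\in\Hcal(\beta,L,p)$ when $\delta$ is small. The stationary law is uniform on $A^{k+1}$, and $\mu(aub)=m^{-k-2}(1+\delta z_u\chi(a)\chi(b))$. For a word $u$, it follows that $\theta_u=0$ unless $|u|=k$ and $z_u\ne0$.

\subsection{Proof of Theorem \ref{thm.holder}}

For $\beta>1/2$, apply Theorem \ref{thm.main} with $\gamma=m^{-\beta}$ and $s_k=Lm^{(1/2-\beta)k}$. For the converse it suffices to treat $\beta=1/2$. As in \cite{BZ98}, we compare two Bayes risks.

Fix $B>m^5$. Choose $k$ such that $S=m^k$ satisfies $Bn\le S<mBn$, so that $k\ge k_n$, and let $\delta=L/\sqrt S$. Draw the $z_u$ as independent uniform signs. The statistician guesses all the signs and wins if more than half of the guesses are correct.

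For a $2\times2$ table of total $N$, we have $I''\ge16/N$, hence $|R(x)|\ge4|x-x_0|/\sqrt N$. The first coordinate of $\sqrt n\,\theta_u$ therefore has the sign of $z_u$ and modulus at least $4\delta/\sqrt{m^5B}$. In $\Gcal_{n,k_n}$, guess $z_u$ by the sign of the first coordinate of $Y_u$. For large $n$, these guesses are correct independently, each with probability at least $1/2+\delta/\sqrt{m^5B}$. By the central limit theorem, the probability of winning is at least $\Phi(2L/\sqrt{m^5B})-o(1)$.

In $\Ecal_n$, the likelihood is $m^{-n}$ times the product of the factors $1+\delta z_u\chi(a)\chi(b)$ over the windows $aub$ of the sample. The signs are therefore independent given the sample. The posterior log-odds of $z_u$ is at most $3\delta n_u$ in modulus, where $n_u$ counts the windows with middle word $u$, and $\sum_un_u\le n$. Given the sample and the guesses, the number of correct guesses is thus a sum of independent Bernoulli variables, whose parameters $q_u$ satisfy
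\[
\sum_u|q_u-1/2|\le\delta n\le L\sqrt S/B .
\]
Its variance is $S/4-O(\sqrt S)$. By the Berry--Esseen theorem, every rule wins with probability at most $\Phi(2L/B)+o(1)$. Since $B>\sqrt{m^5B}$, the deficiency of $\Ecal_n$ with respect to $\Gcal_{n,k_n}$ stays bounded away from zero.\qed

\subsection{Proof of Corollary \ref{cor.oracle}}

Let $\delta^2=5d\,m^{k+2}/(4n)$, where $k$ is the largest integer for which $\delta\le Lm^{-\beta k}$. Then $m^k$ is of order $n^{1/(2\beta+1)}$ and $\delta\to0$. When $z_u=1$, the number $e_n=n\|\theta_u\|^2$ is equivalent to $4n\delta^2m^{-k-2}=5d$, so that $4d\le e_n\le6d$ for large $n$.

For each $v\in A^{k-1}$, set $z_{1v}=1$, let $z_{2v}$ be an independent fair coin in $\{0,1\}$, and set $z_{av}=0$ for $a>2$. Let $\tau_z$ be the tree whose internal nodes are the words of length less than $k$ and the words $u\in A^k$ with $z_u=1$. It has no bias, so $2n\Rcal_n(P^z,\tau_z)\le m^{k+2}$.

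For a tree $\tau$, let $E_1$ be the number of $v$ with $1v\notin\tau^\circ$, and $E_2$ the number of $v$ with $\mathbf 1\{2v\in\tau^\circ\}\ne z_{2v}$. A word of length $j<k$ outside $\tau^\circ$ is a suffix of $m^{k-1-j}$ words $v$, all counted in $E_1$. So at most $2E_1$ words of length less than $k$ lie outside $\tau^\circ$. By \eqref{eq.risk},
\[
2n\big(\Rcal_n(P^z,\tau)-\Rcal_n(P^z,\tau_z)\big)\ge(e_n-d)E_1-2dE_1+dE_2\ge dE_2 .
\]
In $\Gcal_{n,k}$, the coins are independent given $Y$. Their posterior probabilities $q_v$ are i.i.d., with
\[
\E\min(q_v,1-q_v)=\Phi(-\sqrt{e_n}/2)\ge\Phi(-\sqrt{6d}/2)=:2c_1 .
\]
Apply Chebyshev's inequality to $\sum_v\min(q_v,1-q_v)$, and then to $E_2$ given $Y$ and the selected tree. It shows that $E_2\ge c_1m^{k-1}$ with probability tending to one, uniformly over all selection rules. By Theorem \ref{thm.main}, the same holds in $\Ecal_n$. On this event, the excess of $\Rcal_n(P^z,\widehat\tau)$ over $\Rcal_n(P^z,\tau_z)$ is at least a constant times $m^k/n$. It therefore dominates fixed multiples of $\Rcal_n(P^z,\tau_z)$ and of $n^{-2\beta/(2\beta+1)}$. We conclude by bounding the average over $z$ by a supremum.\qed

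\section{Technical tools}

\subsection{Loss of memory}

The next lemma is standard. The coupling comes from \cite{BFG99}, and a bound like (c) appears in \cite{GaLe11}.

\begin{lemma}\label{lem.mix}
A kernel $Q$ satisfying \eqref{GC} and \eqref{EC} has a unique stationary law $\nu$. For all words $w$, all pasts and all $j\ge0$:
\begin{enumerate}
\item[(a)] $|\ln Q(w|\omega)-\ln Q(w|\omega')|\le C\gamma^j$ if $\omega$ and $\omega'$ share their last $j$ letters;
\item[(b)] $\big|\sum_{v\in A^j}Q(vw|\omega)-\nu(w)\big|\le C\kappa^j\nu(w)$;
\item[(c)] under $\nu$, the number of occurrences of $w$ at $\ell$ consecutive positions has variance at most $C\ell\nu(w)$.
\end{enumerate}
Moreover $\min(\nu(aw),\nu(wa))\ge p_1\nu(w)$ for all $a\in A$, where $p_1>0$ depends only on $(m,p,L,\gamma)$. The kernels $Q_k$ satisfy \eqref{GC} and \eqref{EC} with the same constants as $Q$.
\end{lemma}

\begin{proof}
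Existence follows from the continuity of $Q$. The left side of (a) is at most $\sum_{i\ge0}\epsilon_{j+i}(Q)/p$. Hence $f=Q(w|\cdot)/\nu(w)$ lies between $1/C$ and $C$, and varies by at most $C\gamma^j$ over pasts sharing $j$ letters. The lower bound on $f$ and \eqref{GC} give $p_1$.

Run the chain from two pasts, with a maximal coupling at each step. The length of their common suffix dominates a Markov chain that moves from $i$ to $0$ with probability $\min(1-p,mL\gamma^i)$, and to $i+1$ otherwise. The return time $\mathsf T$ of this chain to $0$ is infinite with positive probability, and $\Prob\{\mathsf T=i\}\le C\gamma^i$. Thus $\E[e^{s\mathsf T};\mathsf T<\infty]<1$ for some $s>0$, and the last visit to $0$ has an exponential tail. After $j$ steps, the two pasts share at least $j/2$ letters except with probability $C\kappa^j$. The two expectations of $f$ then differ by at most $C\kappa^j$. Integrating one of the pasts under $\nu$ gives (b), and uniqueness follows.

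Two occurrences of $w$ at distance $i$ have covariance at most $\nu(w)(1-p)^i$ if $i\le|w|$, and at most $C\kappa^{i-|w|}\nu(w)^2$ otherwise. This gives (c). The last claim holds because $Q(b|u)$ is an average of the numbers $Q(b|\omega u)$.
\end{proof}

\subsection{Estimates for necklaces}

\begin{lemma}\label{lem.neck}
Let $P$ and $Q$ satisfy \eqref{GC} and \eqref{EC}, and let $\nu$ be the stationary law of $Q$.
\begin{enumerate}
\item[(a)] For $|w|\le\ell$, $\big|\sum_{v\in A^{\ell-|w|}}Q^\circ(vw)-\nu(w)\big|\le C\kappa^{\ell-|w|}\nu(w)$. Also $\zeta_\ell\ge c$ and $|\zeta_\ell-1|\le C\kappa^\ell$.
\item[(b)] $c\le Z_n(Q)\le C$, and $|Z_n(Q)-Z_{n'}(Q)|\le C\kappa^{n'}$ for $n\ge n'$.
\item[(c)] Under $B_n(Q)$, $\E\big(\sqrt{N(w)}-\sqrt{n\nu(w)}\big)^2\le C$ for every word $w$.
\item[(d)] $\big|\ln Z_n(P_{j+1})-\ln Z_n(P_j)\big|+\big|\E_j\sum_{|u|=j}\ps{\rho_u}{T_u}\big|\le C\kappa^j$.
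\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weight $Q^\circ$ is invariant under rotation, and $1/C\le Q^\circ/\nu\le C$ by Lemma \ref{lem.mix}(a). In particular $\zeta_\ell\ge c$. Write the circular word as $v'wv''$, where the lengths of $v'$ and $v''$ differ by at most one. Its periodic past ends with $v''$. So, for a fixed $\omega$,
\[
Q^\circ(v'wv'')=Q(v'wv''|\omega v'')\,\big(1+O(\gamma^{|v''|})\big).
\]
Sum over $v'$ using Lemma \ref{lem.mix}(b), and then over $v''$. The case where $w$ is empty gives the bound on $\zeta_\ell-1$.

(b) The exponential formula gives $\sum_nZ_ny^n=e^{f(y)}/(1-y)$, with $f(y)=\sum_\ell(\zeta_\ell-1)y^\ell/\ell$. Thus $Z_n$ is a partial sum of the coefficients of $e^f$. By (a), $e^f$ is bounded on a disc of fixed radius larger than one, so these coefficients are $O(\kappa^n)$. Jensen's inequality gives $\ln Z_n\ge\sum_{\ell\le n}(\ln\zeta_\ell)/\ell\ge-C$. This proves (b). As a consequence, the expected number of cycles of length $\ell\le n$ is
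\begin{equation}\label{eq.cycles}
\frac{\zeta_\ell Z_{n-\ell}}{\ell Z_n}\le\frac C\ell .
\end{equation}

(c) We may assume that $w$ is not empty. Let $N_\ell$ be the count of $w$ in one circular word of length $\ell$. At a given position, $w$ occurs with probability at most $C(1-p)^{\min(\ell,|w|)}$, and $\nu(w)\le(1-p)^{|w|}$. With (a) for $\ell\ge|w|$, this gives $|\E N_\ell-\ell\nu(w)|\le C\kappa^\ell$ for all $\ell$.

If $\ell<4|w|$, then $\E N_\ell^2\le\ell\,\E N_\ell\le C\kappa^\ell$. If $\ell\ge4|w|$, split the positions into two halves. The count in each half depends on at most $\ell$ consecutive letters, whose law is at most $C\nu$. Lemma \ref{lem.mix}(c) then gives $\E(N_\ell-\ell\nu(w))^2\le C\ell\nu(w)$.

Let $S$ be the sum of $\kappa^\ell$ over the cycles of $\sigma$. By \eqref{eq.cycles}, $\E S\le C$. By conditional independence,
\[
\E\big[(N(w)-n\nu(w))^2\,\big|\,\sigma\big]\le C\big(n\nu(w)+S+S^2\big) .
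\]
Now $(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2/y,\,|x-y|\}$. Use the first bound when $n\nu(w)\ge S+S^2$ and the second otherwise. The conditional expectation of $(\sqrt{N(w)}-\sqrt{n\nu(w)})^2$ is then at most $C(1+S)$.

(d) Since $|P_{j+1}/P_j-1|\le C\gamma^j$, the numbers $\zeta_\ell$ of the two kernels differ by at most $C\min(\ell\gamma^j,\kappa^\ell)$. The two series $f$ therefore differ by at most $C\kappa^j$ in the $\ell^1$ norm of their coefficients. This norm is submultiplicative, so the same holds for $e^f$, and hence for $Z_n$ and $\ln Z_n$.

Next, $\sum_u\ps{\rho_u}{T_u}$ is the sum over all positions of the function $aub\mapsto\rho_u(a,b)$. This function is bounded by $C\gamma^j$. Its mean under the stationary law of $P_j$ is $\sum_{a,u,b}\mu(au)(P(b|au)-P(b|u))=0$. By (a), the mean contribution of a cycle of length $\ell$ is at most $C\ell\gamma^j\min(1,\kappa^{\ell-j-2})$ in modulus. By \eqref{eq.cycles}, the total is at most $C(j+1)\gamma^j$.
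\end{proof}

\subsection{Contingency tables}\label{sec.tables}

In this section the constants depend only on $m$ and $p_1$. We fix nonnegative margins $(r_a)$ and $(c_b)$ with common sum $N$. They are \emph{regular} if $N>0$ and all of them are at least $p_1N/2$.

For integer margins, let $H$ be the hypergeometric law. Under $H$, given the entries preceding $(i,j)$ in lexicographic order, $T(i,j)$ has the hypergeometric law of a $2\times2$ table with the margins of $T^{ij}$. Let $F_{ij}$ be its distribution function. We define $T(y)$ recursively by $T(y)(i,j)=F_{ij}^{-1}(\Phi(y_{ij}))$. This map sends $\Ncal(0,I_d)$ to $H$. The following lemma is a version of Tusn\'ady's inequality (see \cite{CP04}) in terms of signed roots.

\begin{lemma}\label{lem.tus}
There exists $\delta_0>0$ such that, for regular margins and $\|y\|\le\delta_0\sqrt N$, there is a unique positive table $t(y)$ with these margins and $R(t(y))=y$. Its entries are at least $N/C$, and its second derivatives in $y$ are bounded by $C$. If the margins are integers, then $|T(y)-t(y)|\le C$.
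\end{lemma}

\begin{proof}
By Section \ref{sec.coord}, homogeneity and compactness, $t(y)=Nq(r/N,c/N,y/\sqrt N)$ for a smooth positive function $q$ on a compact set. This gives the first claims. For the last one we may assume that $N$ is large.

Consider first a $2\times2$ table with total $S$, whose margins are at least a fixed fraction of $S$. Let $x$ be the upper left entry and $x_0$ its mean. We work in a window $|x-x_0|\le c'S$ in which all four entries are of order $S$. There, $R'$ is of order $S^{-1/2}$ and $|R''|\le CS^{-3/2}$. For an integer $j$ in the window, Stirling's formula gives
\[
H(j)=\alpha(j)\,\varphi(R(j))\,(1+O(1/S)),\qquad
\alpha(x)^2=\frac{\text{product of the four margins}}{S\times\text{product of the four entries}} .
\]
We have $\alpha(x_0)^2=I''(x_0)=R'(x_0)^2$, and both $\ln\alpha$ and $\ln R'$ are $C/S$-Lipschitz. Hence, with $\varepsilon=C/\sqrt S$,
\begin{equation}\label{eq.local}
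\big|\ln H(j)-\ln\big(\varphi(R(x))R'(x)\big)\big|\le\varepsilon(1+|R(x)|),\qquad j\le x\le j+1 .
\end{equation}
Let $j_1$ be the largest integer in the window and $y_1=R(j_1)$, which is of order $\sqrt S$. The probabilities $H(j)$ decrease for $j\ge x_0$, so $H([j_1,\infty))\le CSe^{-y_1^2/2}$.

Take $j\ge x_0$ with $R(j)\le y_1/2$. Integrate the bounds given by \eqref{eq.local} from $j$ to $j_1$, and use
\[
\int_y^\infty\varphi(v)e^{\pm\varepsilon(1+v)}dv=e^{\pm\varepsilon+\varepsilon^2/2}\,\overline\Phi(y\mp\varepsilon),\qquad\overline\Phi=1-\Phi .
\]
The terms beyond $y_1$ are $O(Se^{-y_1^2/2})$, which is at most $\varepsilon\overline\Phi(y_1/2+1)$ for large $S$. Since $-(\ln\overline\Phi)'$ is bounded away from zero on $[-1,\infty)$, we obtain $H([j,\infty))=\overline\Phi(R(j)+O(\varepsilon))$. Exchanging the columns gives the corresponding estimate for the left tail. Thus the distribution function $F$ satisfies $\Phi^{-1}(F(j))=R(j)+O(S^{-1/2})$ whenever $|R(j)|\le2c''\sqrt S$, for some $c''>0$. As $R'$ is of order $S^{-1/2}$,
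\begin{equation}\label{eq.onedim}
|F^{-1}(\Phi(y))-R^{-1}(y)|\le C\qquad\text{for }|y|\le c''\sqrt S .
\end{equation}

For general $m$, argue by induction on $(i,j)$. If the previous entries of $T(y)$ and $t(y)$ differ by $O(1)$, then so do the margins of $T(y)^{ij}$ and $t(y)^{ij}$, and these margins are of order $N$. If $\delta_0$ is small enough, \eqref{eq.onedim} applies. By homogeneity and smoothness, $R^{-1}(y_{ij})$ is a $C$-Lipschitz function of these margins. So the entries $(i,j)$ also differ by $O(1)$.
\end{proof}

Let $\rho_0\le\min(1/4,\delta_0/2)$ be a positive constant, small enough for the two proofs below. A \emph{reference table} is a positive table $t^0$, with total $N^0$ and margins $r^0_a,c^0_b\ge p_1N^0$, such that the array $\rho(a,b)=N^0t^0(a,b)/(r^0_ac^0_b)-1$ satisfies $|\rho|\le\rho_0$. We put $\lambda=\ln(1+\rho)$ and
\begin{gather*}
D=\sum_a\big(\sqrt{r_a}-\sqrt{r^0_a}\big)^2+\sum_b\big(\sqrt{c_b}-\sqrt{c^0_b}\big)^2,\\
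V=\max_t\{\ps\lambda t-I(t)\},\qquad W=\sum_{a,b}\rho(a,b)\frac{r_ac_b}N .
\end{gather*}
The maximum is over the real tables with margins $(r,c)$, and $t^*$ denotes the maximizer. If $N=0$, we set $V=W=0$. On the rows and columns with positive margins, $t^*$ is positive, and it is characterized by the Lagrange form
\begin{equation}\label{eq.sinkhorn}
t^*(a,b)=x_a\,x'_b\,e^{\lambda(a,b)}\,r_ac_b/N .
\end{equation}

\begin{lemma}\label{lem.real}
We have $W-C|\rho|^2D\le V\le W$ and $|W|\le C|\rho|D$. If the margins are not regular, then $N+N^0\le CD$. If they are regular, then $y^*=R(t^*)$ satisfies
\[
\|y^*\|\le C|\rho|\sqrt N\le\delta_0\sqrt N/2,\qquad\|y^*-R(t^0)\|\le C|\rho|\sqrt D ,
\]
and, for $\|y\|\le\delta_0\sqrt N$,
\begin{equation}\label{eq.taylor}
\Big|\tfrac12\|y\|^2-\ps\lambda{t(y)}+V-\tfrac12\|y-y^*\|^2\Big|\le C|\rho|\,\|y-y^*\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
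The case $N=0$ is clear. Otherwise, denote normalized margins by a bar and let $\varepsilon=\|\bar r-\bar r^0\|_1+\|\bar c-\bar c^0\|_1$. The triangle inequality for the vectors of square roots gives
\begin{equation}\label{eq.D}
\big(\sqrt N-\sqrt{N^0}\big)^2+N\varepsilon^2\le CD .
\end{equation}
If the margins are not regular, then $\varepsilon\ge p_1/2$, and $N+N^0\le CD$ follows.

Put $\alpha(a)=\sum_b\bar c_b\rho(a,b)$, $\alpha'(b)=\sum_a\bar r_a\rho(a,b)$ and $w=W/N$. The array $\rho$ is centered in $a$ under $\bar r^0$, and in $b$ under $\bar c^0$. Hence $\alpha$, $\alpha'$ and $w$ are at most $|\rho|\min(1,\varepsilon)$ in modulus, and $|w|\le|\rho|\varepsilon^2$. This gives the bound on $W$.

Let $q'(a,b)=\bar r_a\bar c_b(1+\rho(a,b))$, which has total $1+w$. For a table $Nq$ with margins $(r,c)$,
\[
\ps\lambda{Nq}-I(Nq)=-N\sum q\ln(q/q') .
\]
Jensen's inequality gives $V\le N\ln(1+w)\le W$. For the lower bound, choose
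\[
q(a,b)=\bar r_a\bar c_b\big(1+\rho(a,b)-\alpha(a)-\alpha'(b)+w\big),
\]
which is nonnegative and has the right margins. Since $\ln x\le x-1$,
\[
\sum q\ln(q/q')\le\sum\frac{(q-q')^2}{q'}-w\le12|\rho|^2\varepsilon^2-w .
\]
By \eqref{eq.D}, $V\ge W-C|\rho|^2D$.

Assume now that the margins are regular. By the implicit function theorem, $y^*=\sqrt N\,g(\bar r,\bar c,\lambda)$ for a smooth $g$ with $g(\cdot,\cdot,0)=0$. Thus $g$ and its gradient in $(\bar r,\bar c)$ are $O(|\rho|)$. The table $t^0$ has the form \eqref{eq.sinkhorn} for its own margins, so $R(t^0)=\sqrt{N^0}\,g(\bar r^0,\bar c^0,\lambda)$. With \eqref{eq.D}, this gives both bounds on $y^*$.

Finally $\|y\|^2/2=I(t(y))$. So the function $\|y\|^2/2-\ps\lambda{t(y)}$ attains its minimum $-V$ at the interior point $y^*$. Its Hessian is $I_d+O(|\rho|)$ by Lemma \ref{lem.tus}, which proves \eqref{eq.taylor}.
\end{proof}

\begin{lemma}\label{lem.int}
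Assume that the margins are integers. Let $\psi=\ln\E_He^{\ps\lambda T}$, and let $\Gamma$ be the law on $\R^d$ with density $\varphi(y)e^{\ps\lambda{T(y)}-\psi}$.
\begin{enumerate}
\item[(a)] $\psi\ge\E_H\ps\rho T-C|\rho|^2D$.
\item[(b)] $h^2\big(\Gamma,\Ncal(R(t^0),I_d)\big)\le C|\rho|^2(1+D)$.
\item[(c)] If $Y\sim\Gamma$, then $Y-R(T(Y))\to0$ in probability as $N\to\infty$, uniformly over regular margins.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E_H\ps\rho T=W$. By Lemma \ref{lem.real}, it suffices to show that $\psi\ge V$, and we may assume $N\ge1$. List letters $a_1,\dots,a_N$ with multiplicities $r$, and $b_1,\dots,b_N$ with multiplicities $c$. A uniform matching of the two lists produces a table with law $H$. Hence $N!\,e^\psi$ is the permanent of $(e^{\lambda(a_i,b_j)})_{i,j}$. By \eqref{eq.sinkhorn}, the matrix
\[
\frac{t^*(a_i,b_j)}{r_{a_i}c_{b_j}}=\frac{x_{a_i}x'_{b_j}e^{\lambda(a_i,b_j)}}N
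\]
is doubly stochastic. The theorem of Egorychev and Falikman \cite{Eg81,Fa81} states that the permanent of an $N\times N$ doubly stochastic matrix is at least $N!/N^N$. Therefore
\[
\psi\ge-\sum_ar_a\ln x_a-\sum_bc_b\ln x'_b=\ps\lambda{t^*}-I(t^*)=V .
\]

(b) Suppose first that the margins are regular. The density of $\Gamma$ is proportional to $\varphi(y-y^*)e^{E(y)}$, where
\[
E(y)=\ps\lambda{T(y)}-V-\tfrac12\|y\|^2+\tfrac12\|y-y^*\|^2=\ps\lambda{T(y)-t^*}-\ps{y^*}{y-y^*} .
\]
We claim that
\begin{equation}\label{eq.E}
|E(y)|\le C|\rho|\,(1+\|y-y^*\|^2)\qquad\text{for all }y\in\R^d .
\end{equation}
For $\|y\|\le\delta_0\sqrt N$, this follows from the first expression, \eqref{eq.taylor} and Lemma \ref{lem.tus}. Otherwise $\|y-y^*\|\ge\delta_0\sqrt N/2$, and the second expression is at most $C|\rho|(N+\sqrt N\|y-y^*\|)$ in modulus, which again gives \eqref{eq.E}.

Take $\rho_0$ such that $C\rho_0\le1/8$ in \eqref{eq.E}. Then $e^{E/2}-1$ has norm at most $C|\rho|$ in $L^2(\Ncal(y^*,I_d))$. Normalizing $e^{E/2}$ at most doubles its distance to $1$, so $h(\Gamma,\Ncal(y^*,I_d))\le C|\rho|$. Moreover
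\[
h\big(\Ncal(y^*,I_d),\Ncal(R(t^0),I_d)\big)\le\|y^*-R(t^0)\|\le C|\rho|\sqrt D .
\]

Suppose now that the margins are not regular. Revealing the matching one pair at a time gives a martingale for $\ps\lambda T$ with increments at most $4|\lambda|$. By Hoeffding's lemma,
\[
h^2\big(\Gamma,\Ncal(0,I_d)\big)\le\KL\big(\Ncal(0,I_d),\Gamma\big)=\psi-\E_H\ps\lambda T\le8N|\lambda|^2 .
\]
Also $\|R(t^0)\|^2\le2N^0|\rho|^2$. Since $N+N^0\le CD$, (b) follows.

(c) By \eqref{eq.E}, $Y-y^*$ is uniformly tight. So $\|Y\|\le\delta_0\sqrt N$ with probability tending to one. On this event $|T(Y)-t(Y)|\le C$ and the entries of $t(Y)$ are at least $N/C$. The gradient of $R$ is $O(N^{-1/2})$ near such tables, and $R(t(Y))=Y$.
\end{proof}

\subsection{An additional lemma}

\begin{lemma}\label{lem.delta}
Let $f$ be a $C^1$ diffeomorphism defined on a neighborhood of a compact set. Let $v=v(P)$ take values in this set, and let $\Sigma_v$ be positive definite and continuous in $v$. Assume that $\sqrt n(V_n-v)$ is within $o(1)$ of $\Ncal(0,\Sigma_v)$ in total variation, uniformly in $P$. Then $\sqrt nf(V_n)$ is uniformly within $o(1)$ of
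\[
\Ncal\big(\sqrt nf(v),\,Df(v)\Sigma_vDf(v)^\top\big)
\]
in total variation, and observing $V_n$ is asymptotically equivalent to observing this Gaussian vector.
\end{lemma}

\begin{proof}
We may assume that $V_n$ is exactly Gaussian. By compactness, it suffices to consider a convergent sequence $v_n\to v$. The change of variables formula shows that the density of $\sqrt n(f(V_n)-f(v_n))$ converges pointwise to that of $\Ncal(0,Df(v)\Sigma_vDf(v)^\top)$. Scheff\'e's lemma gives convergence in total variation. The maps $f$ and $f^{-1}$, extended arbitrarily outside their domains, provide the two Markov kernels.
\end{proof}

\end{document}
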